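# High-Dimensional Distributed Min-Max Optimization Needs Order $\varepsilon^{-2}$ Rounds When Lipschitz Continuity or Convexity Holds Only for the Average

Claude

*Autonomous unpublished manuscript*

The smoothing method of Chen, Lobanov and Rogozin solves a nonsmooth distributed saddle point problem in $O(\sqrt d\,M^2R^2/\varepsilon^2)$ communication rounds. Here $M$ is the Euclidean Lipschitz constant, $R$ is the radius of the feasible set and $\varepsilon$ is the accuracy. The centralized version of the method sees only the average of the local functions. If each local function is both convex-concave and $M$-Lipschitz, other methods need only $O(MR/\varepsilon)$ rounds.

We show that $\Theta(M^2R^2/\varepsilon^2)$ rounds are necessary and sufficient as soon as either property is assumed only for the average. The lower bound holds for two agents with unlimited local computation and arbitrary randomized messages of $B$ bits, once the dimension is of order $(MR/\varepsilon)^6\log(BMR/\varepsilon)$. It holds on Euclidean balls when convexity is relaxed, and on specially constructed polytopes when Lipschitz continuity is relaxed. In the second case the assumptions hold within the smoothing radius $\varepsilon/(2M)$ of the feasible set. Under these same assumptions, two agents can solve any minimization problem in $O((MR/\varepsilon)\log(2MR/\varepsilon))$ rounds.

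Keywords: saddle point problems, distributed optimization, communication complexity, lower bounds

## Introduction

We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y), \tag{1}$$

where $f_i$ is known only to agent $i$. We ask how many rounds of communication are needed when local function evaluations are free.

In [Chen, Lobanov, Rogozin, 2023], the functions are averaged over a ball of radius $r=\varepsilon/(2M)$ and an extragradient method is applied. With enough local evaluations, the error after $K$ rounds is $O(\varepsilon+\sqrt d\,MR^2/(rK))$. This gives $K=O(\sqrt d\,M^2R^2/\varepsilon^2)$.

That paper assumes that every $f_i$ is convex-concave and Lipschitz, but its centralized algorithm needs less. The gradient estimate is linear in the function and the agents use a common random direction. With exact function values, the iterates therefore depend on $f$ alone. We determine how far the number of rounds can be reduced by methods that keep even one half of this generality.

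### Related work

When each local function is convex and Lipschitz, $O(1/\varepsilon)$ rounds suffice on a fixed network [Scaman et al., 2018; Lan, Lee, Zhou, 2020]. Sliding extends this to saddle points [Kuruzov et al., 2022]. Lower bounds of order $MR/\varepsilon$, for algorithms that obey a span condition, appear in [Arjevani, Shamir, 2015; Scaman et al., 2018].

The assumption that only the average is Lipschitz is called *global regularity* in [Scaman et al., 2018]. For minimization, that paper places the number of rounds between $MR/\varepsilon$ and $d^{1/4}MR/\varepsilon$, times the network diameter. Convex sums of nonconvex functions have been studied in smooth finite-sum optimization; see [Zhou, Gu, 2019]. Under either relaxation, we know of no earlier lower bound above order $MR/\varepsilon$ for two agents with unlimited local computation.

Lower bounds of order $\varepsilon^{-2}$ are known for rounds of parallel oracle queries in high dimension [Nemirovski, 1994; Bubeck et al., 2019]. They rely on a limit on the number of queries, which we do not impose. Lower bounds on function evaluations for saddle point problems appear in [Dorn et al., 2026].

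For smooth distributed saddle point problems, communication lower bounds in span models are proved in [Beznosikov, Samokhin, Gasnikov, 2020; Luo, Rodomanov, Stich, 2026] with quadratic instances. A quadratic with Hessian norm $L$ has Lipschitz constant at least $LR$ on a ball of radius $R$. On balls, a bound of order $LR^2/\varepsilon$ for such instances thus yields at most $MR/\varepsilon$.

### Our contribution

In sufficiently high dimension, and for arbitrary protocols with messages of bounded length, we prove the following.

1. If every $f_i$ is convex-concave and only $f$ is $M$-Lipschitz, then $\Omega(M^2R^2/\varepsilon^2)$ rounds are necessary on suitable polytopes. This remains true when the assumptions hold within distance $\varepsilon/(2M)$ of the feasible set. On every network of diameter $\Delta$ the worst-case complexity is $\Theta(\Delta M^2R^2/\varepsilon^2)$.
2. If every $f_i$ is $M$-Lipschitz and only $f$ is convex-concave, then $\Omega(M^2R^2/\varepsilon^2)$ rounds are necessary on Euclidean balls. This remains true when the assumptions hold on the whole space.

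In both settings the factor $\sqrt d$ can be removed from the bound of the smoothing method, and no further dimension-free improvement is possible. We also give strongly convex-concave versions of the lower bounds. Finally, for two agents under the assumptions of the first item, we show that minimization is almost quadratically easier.

The main new step is a lifting. We start from a hard minimization problem with very steep local functions. We then add a maximizing variable that steers the two agents towards nearly opposite gradients, so that the steep parts cancel.

### Paper organization

The section "Definitions and conditions" fixes the model. The section "Lifting technique" builds the hard functions. The section "Centralized and decentralized round complexity" contains the main theorems, and the last section lists open questions.

## Definitions and conditions

### Notation

All norms are Euclidean. The sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ are convex and compact, and each lies in the ball of radius $R$ about the origin. Put $d=d_x+d_y$ and $z=(x,y)$. For a set $\mathcal X$, let $\mathcal X_r$ be its closed $r$-neighborhood.

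The functions $f_i$ are defined on $\mathcal Z_r=\mathcal X_r\times\mathcal Y_r$, where $0<r\le\infty$, and are locally Lipschitz there. We call a function *$M$-Lipschitz* if it is $M$-Lipschitz in $x$ and in $y$ separately. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Definition 1.** The duality gap of $f$ at $\hat z=(\hat x,\hat y)$ is

$$\operatorname{gap}(\hat z)=\max_{y\in\mathcal Y}f(\hat x,y)-\min_{x\in\mathcal X}f(x,\hat y).$$

Each of our two assumptions has a local form and an averaged form.

**Condition 1.** *Every $f_i$ is convex in $x$ and concave in $y$ on $\mathcal Z_r$.*

**Condition 1′.** *The average $f$ is convex in $x$ and concave in $y$ on $\mathcal Z_r$.*

**Condition 2.** *Every $f_i$ is $M$-Lipschitz on $\mathcal Z_r$.*

**Condition 2′.** *The average $f$ is $M$-Lipschitz on $\mathcal Z_r$.*

**Definition 2.** In a *protocol*, agent $i$ knows $f_i$ completely. The sets, the network, all parameters and a random string are common knowledge. A message is an arbitrary function of what its sender knows.

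- In a *centralized* round, each agent sends $B$ bits to a server, which forwards all messages to all agents.
- In a *decentralized* round, each agent sends $B$ bits to each of its neighbors in a connected graph.

After $K$ rounds, a designated agent or the server outputs $\hat z\in\mathcal X\times\mathcal Y$.

This model allows any number of local zero-order queries. Some bound on the message length is needed, since one real number can encode a continuous function.

## Lifting technique

### Pointer chasing on a tree

Fix an even integer $N\ge2$ and an integer $S\ge1$. Put $W=64N^2S$ and $[W]=\{1,\dots,W\}$. Draw tables

$$T_k:[W]^k\to[W]\quad(0\le k<N),\qquad T_N:[W]^N\to\{-1,1\},$$

with independent uniform entries. Player 1 holds the tables with even $k$, and player 2 holds those with odd $k$.

Starting from the empty word $w_0$, define $\xi_k=T_k(w_k)$ and, for $k<N$, $w_{k+1}=(w_k,\xi_k)$. We call $a^*=w_N$ the *true leaf* and $\sigma=\xi_N$ its *label*.

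The next lemma is a standard round elimination argument [Nisan, Wigderson, 1993; Klauck et al., 2001]. We prove the version that we need.

**Lemma 1.** *Suppose the players use shared randomness and exchange at most $N$ rounds of simultaneous messages of prescribed lengths, with at most $S$ bits in total. If $\hat\sigma\in\{-1,1\}$ is determined by the messages and the shared randomness, then $\mathbb E[\sigma\hat\sigma]\le1/4$.*

*Proof.* Fix the shared randomness, and pad the protocol to $N$ rounds with empty messages. Let $H_k$ consist of $w_k$ and the messages of the first $k$ rounds. This is the transcript of a protocol in which the owner of $T_j$ also announces $\xi_j$ in round $j+1$. Hence the two inputs are independent given $H_k$.

Let $\delta_k$ be the expected total variation distance between the law of $\xi_k$ given $H_k$ and the uniform law. Then $\delta_0=0$.

Fix $k<N$. In round $k+1$, let $U$ be the message of the owner of $T_k$, and let $U'$ be the other message. Put $Y_j=T_{k+1}(w_k,j)$ for $j\in[W]$. Let $D_j$ be the total variation distance between the law of $Y_j$ given $(H_k,U')$ and the uniform law.

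Given $H_k$, the pair $(U,\xi_k)$ is independent of $(U',Y_1,\dots,Y_W)$. Since $0\le D_j\le1$, it follows that

$$\delta_{k+1}=\mathbb E D_{\xi_k}\le\delta_k+\frac1W\sum_{j=1}^W\mathbb E D_j.$$

The variables $Y_j$ are uniform, mutually independent and jointly independent of $w_k$. Therefore the mutual information, in bits, satisfies

$$\sum_j I(Y_j;H_k,U')\le I(Y_1,\dots,Y_W;H_k,U')\le S.$$

The inequalities of Pinsker and Jensen give $W^{-1}\sum_j\mathbb E D_j\le\sqrt{S/W}=1/(8N)$. Thus $\delta_N\le1/8$ and $\mathbb E[\sigma\hat\sigma]\le2\delta_N\le1/4$. □

### Two polytopes

For leaves $a,b\in[W]^N$, let $|a\wedge b|$ be the length of their common prefix. Take orthonormal vectors $e_w$ indexed by nonempty words. The vectors

$$\sum_{k=1}^N e_{(b_1,\dots,b_k)}\qquad\text{and}\qquad\sum_{k=1}^N(-1)^{k+1}e_{(a_1,\dots,a_k)}$$

have norm $\sqrt N$. Their inner product is $1$ if $|a\wedge b|$ is odd and $0$ otherwise. This alternation is a tree version of the even-odd splitting of a chain in [Arjevani, Shamir, 2015].

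We use the lemma of [Johnson, Lindenstrauss, 1984] in its inner product form. For any $Q\ge2$ vectors and $0<\eta<1$, some linear map into dimension $O(\eta^{-2}\log Q)$ changes each inner product $\langle v,v'\rangle$ among them by at most $\eta\|v\|\|v'\|$.

Taking $\eta=1/(32N)$ gives vectors $p_b,q_a\in\mathbb R^{n-1}$, with $n\le CN^3\log W$, such that

$$\|p_b\|^2,\ \|q_a\|^2\le N+\tfrac1{32},\qquad \Big|\langle q_a,p_b\rangle-\mathbf 1\big[\,|a\wedge b|\text{ is odd}\,\big]\Big|\le\tfrac1{32}. \tag{2}$$

Define two polytopes in $\mathbb R^n$:

$$\mathcal P=\operatorname{conv}\{p_b\}\times[-\sqrt N,\sqrt N],\qquad \mathcal Q=\operatorname{conv}\{q_a\}\times\Big[-\frac1{2\sqrt N},\frac1{2\sqrt N}\Big].$$

They do not depend on the tables, and both lie in the ball of radius $R_0=\sqrt{2N+1}$. By (2), they are nearly orthogonal:

$$|\langle\lambda,x\rangle|\le2\qquad(\lambda\in\mathcal Q,\ x\in\mathcal P). \tag{3}$$

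Let $\Pi_{\mathcal P},\Pi_{\mathcal Q}$ be the Euclidean projections. Put $u(x)=\operatorname{dist}(x,\mathcal P)$ and $v(y)=\operatorname{dist}(y,\mathcal Q)$. Let $\tau(x)\in[-1,1]$ be the last coordinate of $\Pi_{\mathcal P}x$ divided by $\sqrt N$.

### Lifted functions

For a sign $\kappa\in\{-1,1\}$ and a continuous convex function $\omega:\mathcal Q\to[0,4]$, define on $\mathbb R^n\times\mathbb R^n$

$$\psi_{\kappa,\omega}(x,y)=\max_{\lambda\in\mathcal Q,\ 0\le s\le4}\Big\{\kappa\langle\lambda,x\rangle-\tfrac12\|\lambda-y\|^2+s\,(u(x)-1)-\max\{\omega(\lambda)-s,\ v(y)\}\Big\}. \tag{4}$$

On $\mathcal P\times\mathcal Q$ this is an augmented Lagrangian of the kind studied in [Rockafellar, 1976]. The terms with $s$, $u$ and $v$ erase the dependence on $\omega$ away from that set.

**Lemma 2.** *The function $\psi=\psi_{\kappa,\omega}$ has the following properties.*

1. *It is locally Lipschitz, convex in $x$ and concave in $y$.*
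2. *On $\mathcal P\times\mathcal Q$ it equals $\max_{\lambda\in\mathcal Q}\{\kappa\langle\lambda,x\rangle-\omega(\lambda)-\frac12\|\lambda-y\|^2\}$.*
3. *If $u(x)\ge1$ or $v(y)\ge4$, then $\psi(x,y)=\psi_{\kappa,0}(x,y)$.*
4. *Wherever $\psi$ is differentiable, both $\|\nabla_x\psi-\kappa y\|$ and $\|\nabla_y\psi\|$ are at most $8+2u(x)+v(y)$.*

*Proof.* The expression in braces in (4) is convex in $x$, because $s\ge0$. It is jointly concave in $(\lambda,s,y)$. It is also locally Lipschitz in $(x,y)$, uniformly in $(\lambda,s)$. This proves the first point.

If $u=v=0$, the last two terms sum to $-\max\{\omega(\lambda),s\}$, whose maximum over $s$ is $-\omega(\lambda)$. This proves the second point.

If $u(x)\ge1$, the expression is nondecreasing in $s$. We may then take $s=4$, and the inner maximum equals $v(y)$. If $v(y)\ge4$, the inner maximum equals $v(y)$ for every $s$. This proves the third point.

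For the fourth point, let $(\lambda,s)$ be a maximizer. Put $t=\|\lambda-y\|$ and $y_0=\Pi_{\mathcal Q}y$, so that $\|\lambda-y_0\|\le t$. Applying (3) to $\Pi_{\mathcal P}x$ gives $|\langle\lambda-y_0,x\rangle|\le4+ut$. Replacing $\lambda$ by $y_0$ changes the last term of (4) by at most $4$. Comparing the values at $(\lambda,s)$ and $(y_0,s)$, we get

$$\tfrac12t^2\le\tfrac12v^2+ut+8,\qquad\text{so}\qquad t\le u+\sqrt{u^2+v^2+16}\le4+2u+v.$$

Keeping $(\lambda,s)$ fixed shows that, for all $h$,

$$\psi(x+h,y)-\psi(x,y)\ge\kappa\langle\lambda,h\rangle-4\|h\|,$$

$$\psi(x,y+h)-\psi(x,y)\ge\langle\lambda-y,h\rangle-\|h\|-\tfrac12\|h\|^2.$$

Hence $\|\nabla_x\psi-\kappa\lambda\|\le4$ and $\|\nabla_y\psi-(\lambda-y)\|\le1$. The bound on $t$ completes the proof. □

The large term $\kappa y$ in the gradient does not depend on $\omega$. It cancels in a sum with opposite signs and in a difference with equal signs. For locally Lipschitz functions, gradient bounds that hold almost everywhere give Lipschitz bounds on convex sets with nonempty interior. Thus, for all admissible $\omega,\omega'$ and all $\rho>0$,

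$$\psi_{-1,\omega}+\psi_{1,\omega'}\ \text{ and }\ \psi_{\kappa,\omega}-\psi_{\kappa,\omega'}\ \text{ are }(16+6\rho)\text{-Lipschitz on }\mathcal P_\rho\times\mathcal Q_\rho. \tag{5}$$

We now encode the tables. Let $A_1$ be the set of leaves $a$ with $a_{k+1}=T_k(a_1,\dots,a_k)$ for all even $k<N$. Define $A_2$ in the same way with odd $k$. Put

$$\Lambda_1=\operatorname{conv}\Big\{\Big(q_a,\frac{T_N(a)}{2\sqrt N}\Big):a\in A_1\Big\},\qquad \Lambda_2=\operatorname{conv}\{(q_a,0):a\in A_2\},$$

$$\omega_i(\lambda)=4\min\{\theta\in[0,1]:\lambda\in(1-\theta)\Lambda_i+\theta\mathcal Q\}.$$

The admissible pairs $(\lambda,\theta)$ form the convex hull of $\Lambda_i\times\{0\}$ and $\mathcal Q\times\{1\}$, which is a polytope. So $\omega_i$ is convex and continuous on $\mathcal Q$, and it vanishes on $\Lambda_i$. Set

$$\kappa_1=-1,\qquad\kappa_2=1,\qquad\psi_i=\psi_{\kappa_i,\omega_i},\qquad\Psi=\psi_1+\psi_2.$$

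The function $\psi_i$ depends only on the tables of player $i$.

**Lemma 3.** *The duality gap of $\Psi$ over $\mathcal P\times\mathcal Q$, at any point $(x,y)$ of this set, is at least $\frac38-\frac12\sigma\tau(x)$.*

*Proof.* Put $x^\circ=(p_{a^*},\sigma\sqrt N)\in\mathcal P$ and $y^\circ=(q_{a^*},0)\in\mathcal Q$.

A leaf in $A_i$ can leave the true path only at a depth owned by the other player. Therefore $|a\wedge a^*|$ is odd for $a\in A_1\setminus\{a^*\}$. It is even for every $a\in A_2$, including $a=a^*$. By (2),

$$\max_{\lambda\in\Lambda_1}\big(-\langle\lambda,x^\circ\rangle\big)\le-\tfrac12+\tfrac1{32},\qquad \max_{\lambda\in\Lambda_2}\langle\lambda,x^\circ\rangle\le\tfrac1{32}.$$

Indeed, in the first maximum a leaf $a\ne a^*$ contributes at most $-1+\frac1{32}+\frac12$. The leaf $a^*$ contributes at most $\frac1{32}-\frac12$.

For $\lambda\in\mathcal Q$, write $\lambda=(1-\theta)\lambda'+\theta\lambda''$ with $\lambda'\in\Lambda_i$, $\lambda''\in\mathcal Q$ and $4\theta=\omega_i(\lambda)$. By (3),

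$$\kappa_i\langle\lambda,x^\circ\rangle-\omega_i(\lambda)\le\kappa_i\langle\lambda',x^\circ\rangle.$$

The second point of Lemma 2 now gives $\Psi(x^\circ,y)\le-\frac12+\frac1{16}$.

To bound $\Psi(x,y^\circ)$ from below, choose $\lambda=(q_{a^*},\sigma/(2\sqrt N))$ in $\psi_1$ and $\lambda=y^\circ$ in $\psi_2$. The terms with $q_{a^*}$ cancel, so

$$\Psi(x,y^\circ)\ge-\tfrac12\sigma\tau(x)-\frac1{8N}\ge-\tfrac12\sigma\tau(x)-\tfrac1{16}.$$

The gap is at least $\Psi(x,y^\circ)-\Psi(x^\circ,y)$, and the claim follows. □

### A second splitting with Lipschitz summands

The summands $\psi_i$ are convex-concave but steep. We now split the same problem into summands with bounded Lipschitz constants.

**Lemma 4.** *There are $138$-Lipschitz functions $g_1,g_2$ on $\mathbb R^n\times\mathbb R^n$ such that $g_i$ depends only on the tables of player $i$, and $g=g_1+g_2$ is convex-concave on the whole space. Over the product of two balls of radius $R_0$ about the origin, the gap of $g$ at $(x,y)$ is at least $\frac38-\frac12\sigma\tau(x)$.*

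*Proof.* The function $\Psi^0=\psi_{-1,0}+\psi_{1,0}$ does not depend on the tables. By (5), it is $46$-Lipschitz on $\mathcal P_5\times\mathcal Q_5$. Define

$$\overline\Psi(x,y)=\min_{x'\in\mathcal P_5}\max_{y'\in\mathcal Q_5}\big\{\Psi^0(x',y')+46\|x-x'\|-46\|y-y'\|\big\}.$$

This function is $46$-Lipschitz everywhere and equals $\Psi^0$ on $\mathcal P_5\times\mathcal Q_5$. It is convex in $x$, as a partial minimum of a function jointly convex in $(x,x')$. By the minimax theorem the minimum and maximum can be exchanged, so it is also concave in $y$.

The difference $\psi_i-\psi_{\kappa_i,0}$ is $46$-Lipschitz on $\mathcal P_5\times\mathcal Q_5$ by (5). It vanishes where $u\ge1$ or $v\ge4$, so it is $46$-Lipschitz everywhere. Therefore

$$g_i=\psi_i-\psi_{\kappa_i,0}+\tfrac12\overline\Psi+69\,(u(x)-v(y))$$

is $138$-Lipschitz. The sum satisfies

$$g=\Psi+138(u-v)\ \text{ on }\{u<5\}\cap\{v<5\},$$

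$$g=\overline\Psi+138(u-v)\ \text{ on }\{u>1\}\cup\{v>4\}.$$

These two open sets cover the space, and both right-hand sides are convex-concave. Convexity along a line is a local property, so $g$ is convex-concave.

Finally, $g-138(u-v)$ is $138$-Lipschitz and equals $\Psi$ on $\mathcal P\times\mathcal Q$. Hence $g(x,y')\ge\Psi(\Pi_{\mathcal P}x,y')$ for $y'\in\mathcal Q$, and $g(x',y)\le\Psi(x',\Pi_{\mathcal Q}y)$ for $x'\in\mathcal P$. Apply Lemma 3 at $(\Pi_{\mathcal P}x,\Pi_{\mathcal Q}y)$. □

## Centralized and decentralized round complexity

We consider two settings.

- **Setting A.** Conditions 1 and 2′ hold.
- **Setting B.** Conditions 1′ and 2 hold, and $\mathcal X,\mathcal Y$ are the balls of radius $R$.

In the lower bounds for Setting A, the sets $\mathcal X,\mathcal Y$ are polytopes fixed before the protocol is chosen.

### Centralized case

**Theorem 1.** *Let $m\ge2$, $K,B\ge1$, $M>0$ and $d_x,d_y\ge CK^3\log(2KmB)$. The following bounds hold for every centralized protocol with $K$ rounds and $B$-bit messages.*

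- *Convex-concave case. Let $0<R,r<\infty$. Some instance of Setting A has*
$$\mathbb E\operatorname{gap}(\hat z)\ge c\min\Big\{\frac{MR}{\sqrt K},\ \frac{MR^2}{rK}\Big\}.$$
*Some instance of Setting B, whose conditions hold on the whole space, has*
$$\mathbb E\operatorname{gap}(\hat z)\ge c\,\frac{MR}{\sqrt K}.$$
- *Strongly convex-concave case. Let $\mu>0$ and $0<r\le cM/(\mu K)$. For a suitable $R$ of order $M/(\mu\sqrt K)$, each setting contains an instance in which $f$ is $\mu$-strongly convex-concave and its saddle point $z^\star$ satisfies*
$$\mathbb E\|\hat z-z^\star\|^2\ge c\,\frac{M^2}{\mu^2K}.$$

*Proof.* Let $N$ be the even number in $\{K+1,K+2\}$, and let $S=m^2KB+2$. Then $R_0^2\le7K$ and $n\le\min\{d_x,d_y\}$. We may take $d_x=d_y=n$: the functions of the previous section ignore any further coordinates, and the polytopes are padded with zeros.

Choose disjoint groups $V_1,V_2$ of $\lfloor m/2\rfloor\ge m/3$ agents each. Write $\tilde x=R_0x/R$ and $\tilde y=R_0y/R$, and let $\gamma>0$ be a scale to be chosen.

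In Setting A, take $\mathcal X=(R/R_0)\mathcal P$ and $\mathcal Y=(R/R_0)\mathcal Q$. Give each agent $j\in V_i$ the function

$$f_j(x,y)=\frac m{|V_i|}\cdot\frac{\gamma R}{R_0}\,\psi_i(\tilde x,\tilde y). \tag{6}$$

In Setting B, use $g_i$ in place of $\psi_i$. Any remaining agent gets the zero function. By Lemmas 3 and 4, in both settings

$$\operatorname{gap}(x,y)\ge\frac{\gamma R}{R_0}\Big(\frac38-\frac12\sigma\tau(\tilde x)\Big). \tag{7}$$

Player $i$ can simulate the agents of $V_i$, so two players can simulate the protocol in $K$ simultaneous rounds. At the end, a player fixed in advance knows $\hat x$. In one more round, this player announces a random sign $\hat\sigma$ with conditional mean $\tau(R_0\hat x/R)$, using fresh shared randomness. Lemma 1 gives

$$\mathbb E\big[\sigma\,\tau(R_0\hat x/R)\big]\le\tfrac14. \tag{8}$$

The expectations in this proof include the random tables. Each resulting lower bound therefore holds for at least one fixed choice of tables.

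**Convex-concave case.** By (7) and (8), $\mathbb E\operatorname{gap}(\hat z)\ge\gamma R/(4R_0)$.

In Setting A, Condition 1 holds by Lemma 2. By (5), Condition 2′ holds with $\gamma=M/(16+6rR_0/R)$. Then

$$\frac{\gamma R}{4R_0}=\frac{MR^2}{64RR_0+24rR_0^2},$$

and the first bound follows from $R_0^2\le7K$.

In Setting B, Lemma 4 gives Conditions 1′ and 2 on the whole space with $\gamma=M/414$. This proves the second bound.

**Strongly convex-concave case.** Take $\gamma=M/828$ and $R=\gamma/(8\mu R_0)$. The assumption on $r$ ensures $r\le R/R_0$. Both families of functions then satisfy their Lipschitz condition with constant $M/2$.

Add $\frac\mu2(\|x\|^2-\|y\|^2)$ to every $f_j$. This raises the Lipschitz constants on $\mathcal Z_r$ by at most $\mu(R+r)\le M/2$. The added term does not depend on the tables, so (8) still holds.

The saddle point $z^\star$ of the new problem has gap at most $\mu R^2=\gamma R/(8R_0)$ in the old problem. By (7), $\sigma\tau(R_0x^\star/R)\ge1/2$. Since $\tau$ is $N^{-1/2}$-Lipschitz, comparison with (8) gives

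$$\mathbb E\|\hat x-x^\star\|\ge\frac{R\sqrt N}{4R_0}\ge\frac R7.$$

Jensen's inequality completes the proof. □

The matching upper bound for the gap is the classical subgradient method [Nedić, Ozdaglar, 2009]. We check that it works with short messages, although the local gradients may be arbitrarily large.

**Proposition 1.** *Under Conditions 1′ and 2′, some centralized protocol with $K$ rounds and messages of $O(d\log(2dKm))$ bits has $\operatorname{gap}(\hat z)\le CMR/\sqrt K$ almost surely.*

*Proof.* At the current point $z_t$, use the shared randomness to draw $z_t'$ uniformly from the ball of radius $\frac12\min\{r,R/K\}$ about $z_t$. Almost surely, every $f_i$ is differentiable at $z_t'$.

Agent $i$ rounds $\nabla f_i(z_t')/h$ to the nearest integer vector, where $h=M/(K\sqrt d)$. By Condition 2′, the sum of these vectors has entries of absolute value at most $m(K\sqrt d+1)$. The sum is therefore determined by the residues of the vectors modulo $2m\lceil K\sqrt d+1\rceil+1$, and the agents send only these residues.

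Every agent thus obtains the same vector $G_t$ within $M/K$ of $(\nabla_xf,-\nabla_yf)(z_t')$. It satisfies $\|G_t\|\le3M$ and, for all $z\in\mathcal X\times\mathcal Y$,

$$f(x_t,y)-f(x,y_t)\le\langle G_t,z_t-z\rangle+CMR/K.$$

Let $z_{t+1}$ be the projection of $z_t-RG_t/(M\sqrt K)$ onto $\mathcal X\times\mathcal Y$. Telescoping $\|z_t-z\|^2$ gives $\sum_{t=1}^K\langle G_t,z_t-z\rangle\le CMR\sqrt K$. By Condition 1′, the average of the points $z_t$ has the stated gap. □

### Decentralized case

**Theorem 2.** *Let $V_1,V_2$ be nonempty sets of agents at graph distance $\ell\ge1$. Put $k=\lceil K/\ell\rceil$, and assume $d_x,d_y\ge Ck^3\log(2KmB)$. For decentralized protocols with $K$ rounds and $B$-bit messages:*

- *the statements of Theorem 1 on Setting A hold with $k$ in place of $K$;*
- *if $|V_1|,|V_2|\ge\alpha m$, its statements on Setting B hold with $k$ in place of $K$, and with $\alpha M$ in place of $M$ in the lower bounds and in the requirements on $r$ and $R$.*

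*Proof.* Use the instances (6) with these groups, with $S=m^2KB+2$ and with $N$ the even number in $\{k+1,k+2\}$. In Setting A, the average $f$ does not depend on the sizes of the groups. In Setting B, we have $m/|V_i|\le1/\alpha$, so it suffices to multiply $\gamma$ by $\alpha$. It remains to prove (8).

Divide the rounds into $k$ phases of at most $\ell$ rounds. Suppose both players know all messages sent before a given phase.

By induction on $s$, player 1 can compute the messages sent in round $s$ of the phase by every agent at distance at least $s$ from $V_2$. Indeed, player 1 knows the function of such an agent, and the agent's neighbors are at distance at least $s-1$ from $V_2$. So player 1 can compute all messages sent by $V_1$ during the phase. The same holds for player 2 and $V_2$.

The players exchange these messages in one simultaneous round. Both can then reconstruct all other messages of the phase, because the remaining functions do not depend on the tables. With the final announcement of $\hat\sigma$, the simulation takes $k+1\le N$ rounds and at most $S$ bits. Lemma 1 gives (8). □

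**Corollary 1.** *Let $m\ge2$, $\varepsilon\le cMR$ and $r=\varepsilon/(2M)$. Assume*

$$B\ge Cd\log\frac{dmMR}{\varepsilon},\qquad d_x,d_y\ge C\Big(\frac{MR}{\varepsilon}\Big)^6\log\frac{mBMR}{\varepsilon}.$$

*Then the worst-case number of rounds needed for $\mathbb E\operatorname{gap}(\hat z)\le\varepsilon$ is*

- *$\Theta(M^2R^2/\varepsilon^2)$ for centralized protocols, in both settings;*
- *$\Theta(\Delta M^2R^2/\varepsilon^2)$ on every graph of diameter $\Delta$ in Setting A, and on the path of diameter $\Delta$ in Setting B.*

*In Setting A the worst case is also taken over the sets $\mathcal X,\mathcal Y$.*

*Proof.* Take $k=\lfloor c'(MR/\varepsilon)^2\rfloor\ge1$ with a small absolute constant $c'$. Theorem 1 with $K=k$ and Theorem 2 with $K=k\ell$ then give an expected gap larger than $\varepsilon$. In Setting A, let $V_1,V_2$ be single agents at distance $\ell=\Delta$. On a path in Setting B, let them be the first and last $\lceil m/3\rceil$ agents, so that $\ell\ge\Delta/3$.

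Proposition 1 gives the upper bounds. On a graph, each step takes at most $2\Delta$ rounds: the residues are summed along a breadth-first tree and the sum is sent back. □

### Minimization case

Without the maximizing variable, the lower bound for Setting A fails.

**Theorem 3.** *Let $m=2$, $0<\varepsilon\le MR$ and $r=\varepsilon/(2M)$. Suppose $f_1,f_2$ are convex functions of $x$ on $\mathcal X_r$, and their average $f$ is $M$-Lipschitz there. Then a deterministic centralized protocol finds an $\varepsilon$-minimizer of $f$ over $\mathcal X$ in*

$$O\Big(\frac{MR}{\varepsilon}\log\frac{2MR}{\varepsilon}\Big)$$

*rounds, with messages of $O(d\log(2dMR/\varepsilon))$ bits.*

*Proof.* Each agent will replace its function by a smooth convex approximation. For a small absolute constant $c_0$, put

$$\rho=\frac{c_0\varepsilon}{M\log(2MR/\varepsilon)},\qquad J=\Big\lceil\log_2\frac{2R}\rho\Big\rceil,\qquad\delta=JM\rho,\qquad L=\frac{256M^2J^2}{\delta}.$$

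Then $\rho\le r$, $\delta\le\varepsilon/2$ and $L=O\big(M^2\varepsilon^{-1}\log^2(2MR/\varepsilon)\big)$.

**Variation of subgradients.** For each $x\in\mathcal X$, fix a subgradient $\zeta_i(x)$ of $f_i$ on $\mathcal X_r$. Put

$$D_i(x',x)=f_i(x')-f_i(x)-\langle\zeta_i(x),x'-x\rangle\ge0.$$

Since $x$ is interior to $\mathcal X_r$, we have $\|\zeta_1(x)+\zeta_2(x)\|\le2M$. Hence, for $x'\in\mathcal X_r$,

$$D_i(x',x)\le D_1(x',x)+D_2(x',x)\le4M\|x'-x\|. \tag{9}$$

Fix $i$ and omit it from $\zeta_i$ and $D_i$. For $x,x'\in\mathcal X$ and a unit vector $e$, convexity and (9) give

$$f_i(x')+\langle\zeta(x'),x+\rho e-x'\rangle\le f_i(x+\rho e)\le f_i(x)+\rho\langle\zeta(x),e\rangle+4M\rho.$$

Maximizing over $e$, we obtain

$$\|\zeta(x')-\zeta(x)\|\le4M+\frac{D(x,x')}\rho\le4M+\frac{\langle\zeta(x')-\zeta(x),x'-x\rangle}\rho. \tag{10}$$

Now fix $x_0,x_1\in\mathcal X$. Put $x_t=(1-t)x_0+tx_1$ and $s(t)=\langle\zeta(x_t)-\zeta(x_0),x_1-x_0\rangle$. The function $s$ is nonnegative and nondecreasing on $[0,1]$, and its integral is $D:=D(x_1,x_0)$. By (9), $s(1)\le16MR$.

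For $j=0,\dots,J-1$, divide $[1-2^{-j},1-2^{-j-1}]$ into $\nu$ equal pieces. Add $[1-2^{-J},1]$ as a last piece. The sum over all pieces of the length times the increment of $s$ is at most

$$\frac1\nu\sum_{j=0}^{J-1}2^{-j-1}s(1-2^{-j-1})+2^{-J}s(1)\le\frac{2D}\nu+8M\rho.$$

Here we used that $2^{-j-2}s(1-2^{-j-1})$ is at most the integral of $s$ over $[1-2^{-j-1},1-2^{-j-2}]$.

Sum (10) over the $J\nu+1$ pieces and take $\nu=1+\lfloor\sqrt{D/\delta}\rfloor$. This gives

$$\|\zeta(x_1)-\zeta(x_0)\|\le4M(J\nu+1)+\frac{2D}{\nu\rho}+8M\le16MJ\big(1+\sqrt{D/\delta}\big).$$

Squaring, we get

$$\|\zeta(x_1)-\zeta(x_0)\|^2\le2L\,\big(D(x_1,x_0)+\delta\big). \tag{11}$$

**Smooth approximation.** Following the extension formula of [Azagra, Le Gruyer, Mudarra, 2018], let $h_i$ be the convex envelope on $\mathbb R^d$ of

$$x\mapsto\inf_{x_1\in\mathcal X}\Big\{f_i(x_1)+\langle\zeta(x_1),x-x_1\rangle+\frac L2\|x-x_1\|^2\Big\}.$$

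By (11), each of these quadratics is at least $f_i(x_0)+\langle\zeta(x_0),x-x_0\rangle-\delta$, for every $x_0\in\mathcal X$. The same lower bound therefore holds for $h_i$. In particular, $f_i-\delta\le h_i\le f_i$ on $\mathcal X$.

The conjugate of $h_i$ is a supremum of $(1/L)$-strongly convex functions, so $\nabla h_i$ is $L$-Lipschitz. Also, $\zeta_i(x)$ is a $\delta$-subgradient of $h_i$ at each $x\in\mathcal X$. This implies $\|\nabla h_i(x)-\zeta_i(x)\|\le\sqrt{2L\delta}$. Hence $h=(h_1+h_2)/2$ has gradient of norm $O(MJ)$ on $\mathcal X$.

**The protocol.** Run Nesterov's accelerated method on $h$ over $\mathcal X$. By [d'Aspremont, 2008], it queries only points of $\mathcal X$ and has error $O(LR^2/K^2+\eta R)$ after $K$ steps, if each gradient is known within distance $\eta$.

Take $\eta=c\varepsilon/R$ and transmit the gradients by residues, as in Proposition 1. After $O(R\sqrt{L/\varepsilon})$ rounds we have an $\varepsilon/2$-minimizer of $h$. It is an $\varepsilon$-minimizer of $f$. □

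## Discussion and future work

The known improvement from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ rounds uses both local convexity and local Lipschitz continuity, and our lower bounds do not apply when both hold. Theorem 1 shows that in high dimension neither can be replaced by its averaged form. For $r\ge R/\sqrt K$, its bound in Setting A is $MR^2/(rK)$. This is the communication term of the smoothing method without the factor $\sqrt d$.

Three questions remain open here. The first is the complexity of Setting A on Euclidean balls, since our proof uses the near orthogonality (3). The second is whether $\varepsilon^{-2}$ rounds are also needed to minimize a convex sum of two nonconvex Lipschitz functions. The third is the smallest dimension in which the lower bounds hold.

## References

Arjevani Y., Shamir O. Communication complexity of distributed convex learning and optimization // Advances in Neural Information Processing Systems. — 2015. — Vol. 28.

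d'Aspremont A. Smooth optimization with approximate gradient // SIAM Journal on Optimization. — 2008. — Vol. 19, No. 3.

Azagra D., Le Gruyer E., Mudarra C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces // Journal of Functional Analysis. — 2018. — Vol. 274.

Beznosikov A., Samokhin V., Gasnikov A. Distributed saddle-point problems: Lower bounds, optimal and robust algorithms // arXiv:2010.13112. — 2020.

Bubeck S., Jiang Q., Lee Y. T., Li Y., Sidford A. Complexity of highly parallel non-smooth convex optimization // Advances in Neural Information Processing Systems. — 2019. — Vol. 32.

Chen J., Lobanov A. V., Rogozin A. V. Nonsmooth distributed min-max optimization using the smoothing technique // Computer Research and Modeling. — 2023. — Vol. 15, No. 2. — P. 469–480.

Dorn Y., Dvinskikh D., Loginov T., Osmanov O., Shestakov A., Tupitsa N., Gasnikov A. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems // arXiv:2610.00345. — 2026.

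Johnson W. B., Lindenstrauss J. Extensions of Lipschitz mappings into a Hilbert space // Contemporary Mathematics. — 1984. — Vol. 26.

Klauck H., Nayak A., Ta-Shma A., Zuckerman D. Interaction in quantum communication and the complexity of set disjointness // ACM Symposium on Theory of Computing. — 2001.

Kuruzov I., Rogozin A., Yarmoshik D., Gasnikov A. The mirror-prox sliding method for non-smooth decentralized saddle-point problems // arXiv preprint. — 2022.

Lan G., Lee S., Zhou Y. Communication-efficient algorithms for decentralized and stochastic optimization // Mathematical Programming. — 2020. — Vol. 180.

Luo R., Rodomanov A., Stich S. U. Efficient gradient methods for distributed saddle problems // arXiv:2605.18604. — 2026.

Nedić A., Ozdaglar A. Subgradient methods for saddle-point problems // Journal of Optimization Theory and Applications. — 2009. — Vol. 142. — P. 205–228.

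Nemirovski A. On parallel complexity of nonsmooth convex optimization // Journal of Complexity. — 1994. — Vol. 10, No. 4.

Nisan N., Wigderson A. Rounds in communication complexity revisited // SIAM Journal on Computing. — 1993. — Vol. 22, No. 1.

Rockafellar R. T. Augmented Lagrangians and applications of the proximal point algorithm in convex programming // Mathematics of Operations Research. — 1976. — Vol. 1, No. 2.

Scaman K., Bach F., Bubeck S., Lee Y. T., Massoulié L. Optimal algorithms for non-smooth distributed optimization in networks // Advances in Neural Information Processing Systems. — 2018. — Vol. 31.

Zhou D., Gu Q. Lower bounds for smooth nonconvex finite-sum optimization // International Conference on Machine Learning. — 2019.
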